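\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\providecommand{\R}{\mathbb{R}}

\title{Lead Changes and Causal Regions\\ of Deep Time-to-First-Spike Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Singh, Mont\'ufar, and Kutyniok proved that time-to-first-spike networks with positive weights can have a number of causal regions that is exponential in the depth. Their proof builds an exact sawtooth map from blocks of two layers. We give a short proof that only records which neuron of each layer fires first. If the weights of a layer of width $m$ are read off from $m$ points on a quarter circle, the intermediate value theorem turns each change of lead among its inputs into $m-1$ changes of lead among its outputs. This recovers their theorem in full. It also strengthens it, since every hidden layer now contributes a factor to the bound, rather than every second one.
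\end{abstract}

\section{Introduction}
\label{section:introduction}

In a spiking neural network (SNN) with \emph{time-to-first-spike} (TTFS) coding, a neuron fires once and is influenced only by the spikes that reach it beforehand. Listing these spikes for every neuron gives the \emph{causal pattern} of an input. The number of causal patterns measures the expressivity of an SNN, much as the number of activation patterns does for an artificial neural network (ANN) with ReLU activations.

Let $R_{\max}(N_0,\dots,N_L)$ be the largest number of causal patterns of a positive-weight SNN with layer widths $N_0,\dots,N_L$. The main result of Singh, Mont\'ufar, and Kutyniok on deep networks \cite[Theorem~7.2]{smk} states that
\begin{equation}
\label{eq:smk}
R_{\max}(N_0,\dots,N_{2L})\ \geq\ \prod_{\ell=1}^{L}(m_\ell-1)
\end{equation}
whenever $N_0\geq2$, $N_{2\ell-1}\geq m_\ell\geq 2$, and $N_{2\ell}\geq 2$ for $\ell=1,\dots,L$. Its proof rests on a block of widths $(2,m,2)$, tuned to map $m-1$ strips of the plane affinely and bijectively onto one common strip. Our goal is to prove \eqref{eq:smk} without any such tuning.

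\paragraph{Contributions}
\begin{enumerate}[(i)]
\item We replace the two-layer block by a lemma about a single layer (Lemma~\ref{lemma:fold}). Its proof uses the cosine addition formula and the intermediate value theorem, and it never solves for a firing time.
\item We deduce $R_{\max}(N_0,\dots,N_L)\geq 1+\prod_{\ell=1}^{L-1}(N_\ell-1)$ (Theorem~\ref{thm:main}), which contains \eqref{eq:smk}. For depth $2L$ and constant width $n$, the bound rises from $(n-1)^L$ to $(n-1)^{2L-1}+1$.
\end{enumerate}

\paragraph{Outline}
Earlier work is discussed in Section~\ref{section:related}. Section~\ref{section:model} contains the definitions and three elementary facts, and Section~\ref{section:deep} the proof of the lower bound. Section~\ref{section:conclusion} lists what remains open. No cited result is used in the proofs.

\section{Related work}
\label{section:related}

\paragraph{Region counting for ANNs}
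The principle that layers multiply region counts by folding their input comes from Pascanu et al.\ \cite{pascanu} and Mont\'ufar et al.\ \cite{montufar}. Telgarsky \cite{telgarsky} counts the oscillations of a composition. Chatziafratis et al.\ \cite{chatziafratis} obtain oscillations from intervals that cover one another under a continuous map, without needing an exact sawtooth. Raghu et al.\ \cite{raghu} count changes of pattern along a path of inputs. Our argument follows this line of thought. We also borrow a familiar device for maxout units: if the weight vectors are distinct points of a sphere, each of them attains the maximum somewhere. See the maxout construction in \cite{montufar} and the sphere initialization in \cite{tseran}.

\paragraph{Expressivity of SNNs}
The expressivity and continuity of the model used here are studied in \cite{singh,neuman}. Dold and Petersen \cite{dold} proposed counting causal pieces. Deciding a competition between spiking neurons by their firing times is an old idea, used for example by Ruf and Schmitt \cite{ruf} for self-organizing maps. The closest work is \cite{smk}, from which we take the problem, the definitions, and the convexity of causal regions. Dold, Elbr\"achter, and Petersen \cite{dep} prove upper bounds for several neuron models. For their lower bound in the present model, they allow zero weights and run the blocks of \cite{smk} in parallel. We know of no earlier proof of \eqref{eq:smk} that avoids these blocks.

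\section{TTFS SNN model}
\label{section:model}

We work in the setting of \eqref{eq:smk}: weights and thresholds are strictly positive, there are no delays, and the response function is $\sigma(t)=\max\{0,t\}$. We write $[n]=\{1,\dots,n\}$.

\subsection{Spike-time dynamics}

A neuron with weights $w_1,\dots,w_n>0$ that receives spikes at times $\vec y\in\R^n$ has the \emph{potential}
\[
P(t)=\sum_{j=1}^n w_j\,\sigma(t-y_j).
\]
This continuous function vanishes until the first spike arrives and then increases strictly to infinity. Given a threshold $\theta>0$, the \emph{firing time} $\tau$ is the unique solution of $P(\tau)=\theta$, and the \emph{causal set} is $\{j\colon y_j<\tau\}$. We call $j$ the \emph{winner} of $\vec y$ if $y_j<y_i$ for all $i\neq j$.

\subsection{Network-level causal patterns}

\begin{definition}
In a feedforward SNN of widths $N_0,\dots,N_L$, the input is a vector $\vec t^{\,0}\in\R^{N_0}$. For $\ell\in[L]$, neuron $i$ of layer $\ell$ has weights $w^\ell_{ij}$ and threshold $\theta^\ell_i$. It receives the spike times $\vec t^{\,\ell-1}$, fires at time $t^\ell_i$, and has causal set $S^\ell_i$. The family $(S^\ell_i)_{\ell,i}$ is the \emph{causal pattern} of the input, and the inputs with a given pattern form a \emph{causal region}. The number of patterns that occur, maximized over weights and thresholds, is $R_{\max}(N_0,\dots,N_L)$.
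\end{definition}

\begin{proposition}
\label{prop:basic}
The following hold.
\begin{enumerate}[(a)]
\item The firing time of a neuron is a continuous function of $\vec y$.
\item Fix the weights and a vector $\vec y$ with winner $j$. For all sufficiently small $\theta>0$, the causal set is $\{j\}$.
\item Causal regions are convex.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The firing time is nondecreasing in each $y_j$, and adding a constant to all $y_j$ adds it to $\tau$. So moving each $y_j$ by at most $\varepsilon$ moves $\tau$ by at most $\varepsilon$.

(b) We have $y_j<\tau\leq y_j+\theta/w_j$, and for small $\theta$ the right side is less than every other $y_i$.

(c) Numbers $(t^\ell_i)$ are the spike times of an input with pattern $(S^\ell_i)$ if and only if, for all $\ell\in[L]$ and $i\in[N_\ell]$,
\[
\sum_{j\in S^\ell_i}w^\ell_{ij}\bigl(t^\ell_i-t^{\ell-1}_j\bigr)=\theta^\ell_i,
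\qquad t^{\ell-1}_j<t^\ell_i\ \ (j\in S^\ell_i),
\qquad t^{\ell-1}_j\geq t^\ell_i\ \ (j\notin S^\ell_i).
\]
These linear conditions define a convex set. The causal region is its projection to the input coordinates.
\end{proof}

\section{Causal region complexity for deep SNNs}
\label{section:deep}

\subsection{Lower bounds}

\paragraph{Idea of the construction}
Split the inputs of a layer into two teams, odd and even. Let the neurons of the layer range gradually from favoring the odd team to favoring the even team. As the lead passes from one team to the other, each neuron in turn is the first to fire. The winners $1,2,\dots,m$ are again alternately odd and even, so the next layer can repeat the process at each of these $m-1$ steps.

\begin{definition}
A continuous path $\vec y\colon[0,1]\to\R^n$ \emph{has $K$ lead changes} if there are points $s_0<\dots<s_K$ such that each $\vec y(s_k)$ has a winner and these winners alternate in parity.
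\end{definition}

\begin{lemma}
\label{lemma:fold}
Let $\vec y\colon[0,1]\to\R^n$ have $K\geq1$ lead changes, and let $m\geq2$. There is a layer of $m$ neurons with positive weights whose output path $\vec z\colon[0,1]\to\R^m$ has $K(m-1)$ lead changes.
\end{lemma}

\begin{proof}
Take any angles $0<\alpha_1<\dots<\alpha_m<\pi/2$ and give neuron $r$ the weights
\[
w_{rj}=\begin{cases}\cos\alpha_r,& j\text{ odd},\\ \sin\alpha_r,& j\text{ even}.\end{cases}
\]
Let $s_0<\dots<s_K$ witness the lead changes of $\vec y$. By Proposition~\ref{prop:basic}(b), we can choose a common threshold $\theta$ so small that, at each $s_k$, every causal set consists of the winner of $\vec y(s_k)$ alone.

Let $T(s)=\min_r z_r(s)$ be the time of the first output spike, and use polar coordinates to write
\[
\Bigl(\,\sum_{j\text{ odd}}\sigma(T-y_j),\ \sum_{j\text{ even}}\sigma(T-y_j)\Bigr)=(\rho\cos\varphi,\ \rho\sin\varphi),
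\qquad \varphi\in[0,\pi/2].
\]
This vector is continuous in $s$ by Proposition~\ref{prop:basic}(a), and it is nonzero because some input spike precedes $T$. Hence $\varphi(s)$ is continuous. By the choice of $\theta$, the values $\varphi(s_k)$ alternate between $0$ and $\pi/2$.

At time $T$, the potential of neuron $r$ equals
\[
\rho\cos\varphi\cos\alpha_r+\rho\sin\varphi\sin\alpha_r=\rho\cos(\varphi-\alpha_r).
\]
This is $\theta$ for the neurons that fire at $T$ and less than $\theta$ for the others. Therefore \emph{the first neurons to fire are exactly those whose angle $\alpha_r$ is nearest to $\varphi$}.

In particular, the winner of $\vec z$ is $1$ at one end of $[s_{k-1},s_k]$ and $m$ at the other. Going from the former end to the latter, the intermediate value theorem gives successive points at which $\varphi=\alpha_2,\dots,\alpha_{m-1}$, and there the winners are $2,\dots,m-1$. So each of the $K$ intervals carries $m-1$ lead changes. Consecutive intervals share an endpoint, which gives $K(m-1)$ in total.
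\end{proof}

\begin{example}[The case $m=3$]
Starting from one lead change, three layers of width three produce the following winners, with $s$ increasing from left to right:
\[
\begin{array}{l|ccccccccc}
\text{input}   &1& & & & & & & &2\\
\text{layer }1 &1& & & &2& & & &3\\
\text{layer }2 &1& &2& &3& &2& &1\\
\text{layer }3 &1&2&3&2&1&2&3&2&1
\end{array}
\]
\end{example}

One more layer records the winners in its causal sets, and this gives the bound.

\begin{theorem}
\label{thm:main}
Let $L\geq1$, $N_0,\dots,N_{L-1}\geq2$, and $N_L\geq1$. Then
\[
R_{\max}(N_0,\dots,N_L)\ \geq\ 1+\prod_{\ell=1}^{L-1}(N_\ell-1).
\]
\end{theorem}

\begin{proof}
The input segment $\vec t^{\,0}(s)=(s,1-s,1,\dots,1)$, $s\in[0,1]$, has winner $1$ at $s=0$ and winner $2$ at $s=1$, so it has one lead change. Choose layers $1,\dots,L-1$ in turn by Lemma~\ref{lemma:fold}. Then the path $\vec t^{\,L-1}$ has $K=\prod_{\ell=1}^{L-1}(N_\ell-1)$ lead changes, witnessed by points $s_0<\dots<s_K$.

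Give layer $L$ any positive weights, and a threshold so small that its causal sets at each $s_k$ consist of the winner of $\vec t^{\,L-1}(s_k)$ alone. Then the patterns at $s_k$ and $s_{k+1}$ differ. If the patterns at $s_k$ and $s_{k'}$ agreed for some $k<k'$, then by Proposition~\ref{prop:basic}(c) the pattern would be constant on $[s_k,s_{k'}]$. This is impossible, since that interval contains $s_{k+1}$. So all $K+1$ patterns are distinct.
\end{proof}

\begin{corollary}[{\cite[Theorem~7.2]{smk}}]
Let $L\geq1$ and $N_0\geq2$, and let $N_{2\ell-1}\geq m_\ell\geq2$ and $N_{2\ell}\geq2$ for all $\ell\in[L]$. Then $R_{\max}(N_0,\dots,N_{2L})\geq\prod_{\ell=1}^{L}(m_\ell-1)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} at depth $2L$. Layer $2\ell-1$ contributes a factor of at least $m_\ell-1$, and each even hidden layer a factor of at least $1$.
\end{proof}

\subsection{Interpretation}

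The proof of \eqref{eq:smk} in \cite{smk} has the following steps. It computes the firing times of a layer with equally spaced breakpoints and solves a linear system to make the slopes alternate. It writes the signed solution as a difference of two positive weight vectors. It then adjusts two thresholds to fix the height of the sawtooth and to keep all spikes causal, and it checks that each branch is a bijection of strips. Finally, it silences the neurons that the blocks do not use.

None of these steps occurs above, because the induction carries less information. A layer passes on finitely many points with alternating winners, instead of a family of affine bijections. This property makes sense at every width, so there is no need to return to two neurons after each fold or to discard any neuron. In \cite[Section~7.4]{smk}, the authors raise the possibility of folding with a single layer and note the difficulty of making the affine images of the pieces coincide. Lemma~\ref{lemma:fold} does not make them coincide. It shows that one layer can multiply the count regardless.

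\begin{remark}[The regions are not degenerate]
Two features of the construction in \cite{smk} that are not part of the statement \eqref{eq:smk} also hold here.

First, the $K+1$ regions can be taken to be full-dimensional. For a small enough last threshold, the final step of the proof uses only the collinearity of the points $\vec t^{\,0}(s_k)$ and strict inequalities between spike times at these points. It therefore survives any small common translation of the points. The boundaries of finitely many convex sets have measure zero, so almost every such translation puts each point in the interior of a causal region.

Second, the oscillation can be seen in the output. If $N_L\geq2$, choose two output neurons by Lemma~\ref{lemma:fold} with $m=2$. The difference of their firing times then changes sign at least $K$ times along the input segment.
\end{remark}

\section{Conclusion}
\label{section:conclusion}

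The exponential growth of the number of causal regions with depth follows from tracking the first spike of each layer along one line segment. A layer of width $m$ multiplies the number of lead changes by $m-1$, and convexity turns lead changes into distinct causal patterns.

\paragraph{Future work}
We do not claim that Theorem~\ref{thm:main} is sharp. Like \eqref{eq:smk}, it uses one input direction and does not improve as $N_0$ grows, whereas the upper bounds of \cite{smk,dep} depend on $N_0$. A version with more than two teams might narrow this gap. Each threshold is chosen small relative to the winning margins of the preceding layer, so the construction, like that of \cite{smk}, needs finer temporal resolution as the depth grows. Finally, it uses different weight vectors within a layer, and so it does not address the shared-weight question left open in \cite{smk}.

\begin{thebibliography}{99}

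\bibitem{chatziafratis}
V.~Chatziafratis, S.~G. Nagarajan, I.~Panageas, and X.~Wang.
Depth-width trade-offs for ReLU networks via Sharkovsky's theorem.
ICLR, 2020. arXiv:1912.04378.

\bibitem{dep}
D.~Dold, D.~Elbr\"achter, and P.~Petersen.
Upper bounds on the number of causal pieces in spiking neural networks.
arXiv:2610.22484, 2026.

\bibitem{dold}
D.~Dold and P.~C. Petersen.
Causal pieces: analysing and improving spiking neural networks piece by piece.
arXiv:2504.14015, 2025.

\bibitem{montufar}
G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio.
On the number of linear regions of deep neural networks.
NeurIPS, 2014. arXiv:1402.1869.

\bibitem{neuman}
A.~M. Neuman, D.~Dold, and P.~C. Petersen.
Stable learning using spiking neural networks equipped with affine encoders and decoders.
arXiv:2404.04549, 2024.

\bibitem{pascanu}
R.~Pascanu, G.~Mont\'ufar, and Y.~Bengio.
On the number of response regions of deep feed forward networks with piece-wise linear activations.
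arXiv:1312.6098, 2013.

\bibitem{raghu}
M.~Raghu, B.~Poole, J.~Kleinberg, S.~Ganguli, and J.~Sohl-Dickstein.
On the expressive power of deep neural networks.
ICML, 2017.

\bibitem{ruf}
B.~Ruf and M.~Schmitt.
Unsupervised learning in networks of spiking neurons using temporal coding.
ICANN, Lecture Notes in Computer Science 1327, 1997.

\bibitem{singh}
M.~Singh, A.~Fono, and G.~Kutyniok.
Expressivity of spiking neural networks.
arXiv:2308.08218, 2023.

\bibitem{smk}
M.~Singh, G.~Mont\'ufar, and G.~Kutyniok.
Polyhedral geometry of time-to-first-spike neural networks.
arXiv:2609.11227, 2026.

\bibitem{telgarsky}
M.~Telgarsky.
Benefits of depth in neural networks.
COLT, 2016.

\bibitem{tseran}
H.~Tseran and G.~Mont\'ufar.
On the expected complexity of maxout networks.
NeurIPS, 2021. arXiv:2107.00379.

\end{thebibliography}

\end{document}
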